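# Lower and upper bounds for finite convergence in pseudo-monotone variational inequalities under weak sharp condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of an $L$-Lipschitz mapping are needed to solve a variational inequality exactly. The solution set is weakly sharp with modulus $\alpha$ and lies within distance $D$ of the starting point. The mapping is pseudo-monotone on the $\delta$-neighborhood of the feasible set. These parameters are known, and $\kappa=LD/\alpha$ exceeds an absolute constant. For $\delta>0$ in infinite dimension, the optimal number of evaluations has order $\kappa^2+D^2/\delta^2$. It is attained by the extragradient method with an added normalized step. If the mapping is pseudo-monotone only on the feasible set, the optimal number in $\mathbb R^d$, $d\ge3$, has order $d\ln\kappa$, so no method admits a dimension-free estimate. For problems with a unique solution, we find the optimal order for every $\delta$ and every $d\ge3$. The lower bounds hold for randomized methods that know the feasible set completely.

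**Keywords** Variational inequality · Pseudo-monotonicity · Weak sharpness · Finite convergence · Oracle complexity

**Mathematics Subject Classification** 47J20 · 49J40 · 90C60

## 1 Introduction

Variational inequalities (VIs) give a common form to optimality conditions, complementarity problems and equilibrium models (Facchinei and Pang 2003). Three standard ways to solve them are the extragradient method of Korpelevich (1976), the forward-backward-forward method of Tseng (2000) and the method of Popov (1980). The basic inequalities for all three survive when monotonicity is weakened to pseudo-monotonicity. So do dimension-free estimates for finding a point with small residual (Dang and Lan 2015).

Weak sharpness allows such methods to reach an exact solution. The notion was developed by Burke and Ferris (1993) for minimization and by Marcotte and Zhu (1998) for VIs. Finite termination of convergent sequences with vanishing residuals is known for pseudo-monotone and more general mappings (Xiu and Zhang 2005; Zhou and Wang 2008). For monotone mappings, Matsushita and Xu (2014) removed the assumption of strong convergence, and Al-Homidan et al. (2017) counted the iterations of the proximal point method. Nguyen et al. (2020) obtained such counts under linear conditioning, a growth assumption made at every feasible point.

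The closest work is Trinh et al. (2022). Let $L$ be the Lipschitz constant, $\alpha$ the modulus of weak sharpness, $D$ the initial distance to the solution set and $\kappa=LD/\alpha$. They proved that, with suitable stepsizes, the three methods above stop after $O(\kappa^2)$ iterations in any Hilbert space. Their three lemmas assume only pseudo-monotonicity, but their three theorems assume monotonicity. Their tightness example stops in one or two steps, so it does not address the growth in $\kappa$. In fact $O(\kappa)$ evaluations suffice for monotone mappings on $\mathbb R^d$. Anchored methods have residual $O(LD/k)$ after $k$ steps (Cai et al. 2024), and a residual below $\alpha$ then forces a solution.

In this paper, we determine how far these estimates extend to pseudo-monotone mappings. The answer depends on where pseudo-monotonicity holds. Suppose that it holds on the $\delta$-neighborhood of the feasible set, and that $\kappa$ exceeds an absolute constant.

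- If $\delta=\infty$, the extragradient estimate of Trinh et al. remains true, with the same constant, once a normalized step using $\alpha$ is added. In infinite dimension no method improves its order $\kappa^2$. For $0<\delta<\infty$ the optimal order there is $\kappa^2+D^2/\delta^2$.
- If $\delta=0$, which is the usual definition of a pseudo-monotone VI, the optimal order in $\mathbb R^d$, $d\ge3$, is $d\ln\kappa$. Thus no method has an estimate in terms of $L$, $\alpha$ and $D$ alone.

For problems with a unique solution, Theorem 5.2 gives one formula covering these cases and all intermediate ones.

The two orders resemble those of nonsmooth convex minimization (Nemirovski and Yudin 1983), and we use the string guessing reduction of Braun et al. (2017). The new part of the lower bound is a construction that hides arbitrarily many digits in a Lipschitz problem with a sharp solution while $\kappa$ stays bounded. The role of $\delta$ is related to obstructions to extending quasiconvex functions, studied by De Bernardi and Veselý (2026). The normalized step, and its analysis through the distance to a hyperplane, come from quasiconvex minimization (Nesterov 1984; Kiwiel 2001).

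Section 2 fixes the notation and the model. Sections 3 and 4 give upper bounds by the extragradient and center of gravity methods. Section 5 proves the lower bounds. Section 6 shows by an example that the unmodified methods have no such estimate, even on the real line.

## 2 Preliminaries

Let $H$ be a real Hilbert space of dimension $d\le\infty$ with closed unit ball $\mathbb B$. Let $C\subset H$ be nonempty, closed and convex, and let $F:H\to H$. The problem VI$(C,F)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

Its solution set is $C^*$. We write $P_C$ for the metric projection and $t_+=\max\{t,0\}$. The projection is nonexpansive and satisfies $\langle x-P_C(x),u-P_C(x)\rangle\le0$ for $u\in C$. For any $\lambda>0$, we have $x\in C^*$ if and only if $x=P_C(x-\lambda F(x))$. Hence one evaluation of $F$ tests membership in $C^*$.

For $0\le\delta\le\infty$, put $C_\delta=\{x\in H:\operatorname{dist}(x,C)\le\delta\}$. We use the following assumptions, in which $T$ and $N$ denote tangent and normal cones.

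- **(A1)** $F$ is Lipschitz continuous on $H$ with constant $L>0$.
- **(A2)** $F$ is pseudo-monotone on $C_\delta$: for $x,y\in C_\delta$, the inequality $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$.
- **(A3)** $C^*$ is nonempty and weakly sharp with modulus $\alpha>0$: $\langle F(p),v\rangle\ge\alpha\|v\|$ for all $p\in C^*$ and $v\in T_C(p)\cap N_{C^*}(p)$.
- **(A4)** A point $x_0\in C$ with $\operatorname{dist}(x_0,C^*)\le D$ is given.

Under (A1) and (A2), the set $C^*$ is closed and convex (Facchinei and Pang 2003). We write $\bar x=P_{C^*}(x)$. For $x\in C$ and $p,q\in C^*$,

$$\langle F(x),x-q\rangle\ge0,\qquad\langle F(p),q-p\rangle=0.\tag{2}$$

The first relation follows from (1) and (A2). The second follows from the first with $x=p$, together with (1). Since $x-\bar x\in T_C(\bar x)\cap N_{C^*}(\bar x)$, assumption (A3) gives

$$\langle F(\bar x),x-\bar x\rangle\ge\alpha\|x-\bar x\|\quad\forall x\in C.\tag{3}$$

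We do not assume that $F$ is constant on $C^*$, or that a bound on $\|F\|$ is available.

A *method* knows $C,x_0,L,\alpha,D,\delta$ and may perform any computation with them. It learns about $F$ by evaluating it at adaptively chosen points of $H$, and it may be randomized. Let $\mathcal N$ be the least $N$ such that some method with at most $N$ evaluations returns a point of $C^*$, with probability at least $1/2$, on every problem satisfying (A1)–(A4). Put $\mathcal N=\infty$ if there is no such $N$. Define $\mathcal N_1\le\mathcal N$ in the same way for problems with a unique solution. Finally, set

$$\kappa=\frac{LD}{\alpha},\qquad R=\max\Big\{\kappa,\frac D\delta\Big\},$$

with $R=\infty$ when $\delta=0$. We need two known results.

**Theorem 2.1** (Korpelevich 1976; in this form Trinh et al. 2022, Lemma 3.1) *Assume (A1) and (A2). Let $x\in C$, $\lambda>0$, $y=P_C(x-\lambda F(x))$ and $z=P_C(x-\lambda F(y))$. Then, for all $p\in C^*$,*

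$$\|z-p\|^2\le\|x-p\|^2-(1-\lambda L)\big(\|x-y\|^2+\|z-y\|^2\big).$$

**Theorem 2.2** (Grünbaum 1960; Lovász and Vempala 2007) *For a log-concave probability density on a Euclidean space, every closed half-space containing the mean has probability at least $1/e$.*

## 3 Extragradient method

Let $\delta>0$ and $0<\lambda<1/L$. We consider the algorithm

$$\begin{aligned}
y_n&=P_C(x_n-\lambda F(x_n)),\\
z_n&=P_C(x_n-\lambda F(y_n)),\qquad\text{stop if }z_n\in C^*,\\
\beta_n&=\lambda^{-1}\|x_n-z_n\|+L\|z_n-y_n\|,\qquad s_n=\min\Big\{\delta,\frac{(\alpha-\beta_n)_+}{2L}\Big\},\\
x_{n+1}&=P_C\Big(z_n-s_n\frac{F(z_n)}{\|F(z_n)\|}\Big).
\end{aligned}\tag{4}$$

The last step is well defined because $F$ has no zero in $C\setminus C^*$. An iteration uses at most three evaluations, all at feasible points.

For monotone $F$, inequality (3) also holds with $F(x)$ in place of $F(\bar x)$. This fails for pseudo-monotone $F$, and the next lemma replaces it.

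**Lemma 3.1** *Assume (A1)–(A3). Let $x\in C\setminus C^*$ and $g=F(x)/\|F(x)\|$. If $\langle F(x),x-\bar x\rangle\le\beta\|x-\bar x\|$, then*

$$\langle g,x-\bar x\rangle\ge\min\Big\{\delta,\frac{(\alpha-\beta)_+}{2L}\Big\}.$$

**Proof** Put $h=\|x-\bar x\|$ and $t=\langle g,x-\bar x\rangle$. By (2), $t\ge0$, and we may assume $t<\delta$. The point $u=\bar x+tg$ lies in $C_\delta$ and satisfies $\langle F(x),u-x\rangle=0$ and $\|x-u\|\le h$. By (A2), $\langle F(u),x-u\rangle\le0$. Hence (3) gives

$$\begin{aligned}
\alpha h&\le\langle F(\bar x),x-u\rangle+t\langle F(\bar x),g\rangle\\
&\le\langle F(\bar x)-F(u),x-u\rangle+t\big(\|F(x)\|+Lh\big)\\
&\le2Lth+\langle F(x),x-\bar x\rangle\le(2Lt+\beta)h.
\end{aligned}$$

Dividing by $h$ proves the claim. □

**Theorem 3.1** *Assume (A1)–(A4) with $\delta>0$, and let $0<\lambda<1/L$. Then algorithm (4) stops at a point $z_k\in C^*$ with*

$$k\le\operatorname{dist}(x_0,C^*)^2\max\Big\{\frac{6}{\alpha^2\lambda^2(1-\lambda L)},\frac1{\delta^2}\Big\}.\tag{5}$$

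*In particular, $\mathcal N\le144R^2+3$.*

**Proof** Suppose $z_n\notin C^*$. The projection defining $z_n$ gives $\lambda\langle F(y_n),z_n-u\rangle\le\langle x_n-z_n,z_n-u\rangle$ for $u\in C$. By (A1),

$$\langle F(z_n),z_n-u\rangle\le\beta_n\|z_n-u\|\quad\forall u\in C.\tag{6}$$

With $g=F(z_n)/\|F(z_n)\|$, Lemma 3.1 yields $\langle g,z_n-\bar z_n\rangle\ge s_n$. Therefore

$$\operatorname{dist}(x_{n+1},C^*)^2\le\|z_n-s_ng-\bar z_n\|^2\le\operatorname{dist}(z_n,C^*)^2-s_n^2.$$

Next,

$$\lambda^2\beta_n^2\le\big(\|x_n-y_n\|+2\|z_n-y_n\|\big)^2\le5\big(\|x_n-y_n\|^2+\|z_n-y_n\|^2\big).$$

Put $\gamma=\lambda^2(1-\lambda L)$. By Theorem 2.1 with $p=\bar x_n$, the whole iteration decreases the squared distance to $C^*$ by at least $\gamma\beta_n^2/5+s_n^2$.

If $s_n=\delta$, this decrease is at least $\delta^2$. Otherwise $\alpha\le\beta_n+2Ls_n$. Since $4L^2\gamma\le16/27<1$, the Cauchy–Schwarz inequality then gives

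$$\alpha^2\le\Big(\frac5\gamma+4L^2\Big)\Big(\frac{\gamma\beta_n^2}5+s_n^2\Big)\le\frac6\gamma\Big(\frac{\gamma\beta_n^2}5+s_n^2\Big).$$

In both cases,

$$\operatorname{dist}(x_{n+1},C^*)^2\le\operatorname{dist}(x_n,C^*)^2-\min\{\gamma\alpha^2/6,\ \delta^2\}.\tag{7}$$

Summing (7) proves (5). For $\lambda=1/(2L)$ we obtain $k\le48R^2$, and at most $3(k+1)$ evaluations are used. □

**Remark 3.1** If $F$ is monotone and $z_n\notin C^*$, then (3) and (6) give $\beta_n\ge\alpha$. Hence $s_n=0$, and (4) is the ordinary extragradient method. For $\delta=\infty$, estimate (5) is exactly estimate (12) of Trinh et al. (2022).

## 4 Center of gravity method

We now take $H=\mathbb R^d$ and use the method of Levin (1965) and Newman (1965). We count only evaluations of $F$, not the cost of computing centers. The next lemma and theorem allow $\delta=0$.

**Lemma 4.1** *Assume (A1)–(A3), and let $x\in C$.*

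(a) *If $\|x-\bar x\|<\alpha/(8L)$, then $P_C(x-F(x)/L)\in C^*$.*

(b) *For every $q\in C^*$,*

$$\langle F(q),x-q\rangle\ge\frac{\alpha\|x-\bar x\|}{1+L\|x-q\|/\alpha}.$$

**Proof** (a) Put $y=P_C(x-F(x)/L)$ and $h=\|x-\bar x\|$. Since $\bar x=P_C(\bar x-F(\bar x)/L)$, we have $\|y-\bar x\|\le2h$. Thus $\|x-y\|\le3h$ and $\|x-\bar y\|\le5h$. The projection inequality gives $\langle F(x),y-\bar y\rangle\le L\langle x-y,y-\bar y\rangle$. By (3) and (A1),

$$\alpha\|y-\bar y\|\le\langle F(\bar y),y-\bar y\rangle\le(3Lh+5Lh)\|y-\bar y\|.$$

As $8Lh<\alpha$, it follows that $y=\bar y$.

(b) For $0<t\le1$, let $x_t=q+t(x-q)$ and $p_t=P_{C^*}(x_t)$. Then $\|\bar x-p_t\|\le\|x-q\|$. Using (2) and (3), we get

$$\begin{aligned}
t\alpha\|x-\bar x\|&\le t\langle F(\bar x),x-q\rangle=\langle F(\bar x),x_t-p_t\rangle\\
&\le\langle F(p_t),x_t-p_t\rangle+L\|x-q\|\,\|x_t-p_t\|\\
&\le\big(1+L\|x-q\|/\alpha\big)\langle F(p_t),x_t-p_t\rangle\\
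&=t\big(1+L\|x-q\|/\alpha\big)\langle F(p_t),x-q\rangle.
\end{aligned}$$

Divide by $t$ and let $t\to0$, so that $p_t\to q$. □

**Theorem 4.1** *If $d<\infty$, $\delta\ge0$ and $\kappa\ge1$, then $\mathcal N\le14d\ln(6\kappa)+3$.*

**Proof** Let $q=\bar x_0$ and $K=C\cap(x_0+D\mathbb B)$. Evaluate $F(x_0)$, choose a minimizer $w_0$ of $\langle F(x_0),\cdot\rangle$ on $K$, and put

$$S_0=\{w\in K:\langle F(x_0),w-w_0\rangle\le2LD^2\}.$$

For $w\in K$ we have $|\langle F(x_0)-F(q),w-q\rangle|\le2LD^2$. Taking $w=w_0$ and using (1) shows that $q\in S_0$. The same bound and the choice of $w_0$ give

$$\langle F(q),w-q\rangle\le4LD^2\quad\forall w\in S_0.\tag{8}$$

If $S_0=\{q\}$, we are done. Otherwise we take volumes in the affine hull of $S_0$.

At step $j$, let $c_j$ be the center of gravity of $S_j$. Test whether $P_C(c_j-F(c_j)/L)\in C^*$, which takes two evaluations. If the test fails, put

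$$S_{j+1}=\{w\in S_j:\langle F(c_j),w-c_j\rangle\le0\}.$$

After a failed test, Lemma 4.1(a) gives $\|c_j-\bar c_j\|\ge\alpha/(8L)$. By Lemma 4.1(b),

$$\langle F(q),c_j-q\rangle\ge\frac{\alpha^2}{8L(1+2\kappa)}\ge\frac{LD^2}{24\kappa^3}.$$

Let $t=(6\kappa)^{-3}$ and $u=q+t(w-q)$ with $w\in S_0$. Then $\|u-q\|\le2tD$ and $\|c_j-u\|\le2D$. By (8) and (A1),

$$\langle F(u),c_j-u\rangle\ge\frac{LD^2}{24\kappa^3}-4tLD^2-4tLD^2>0.$$

The contrapositive of (A2) gives $\langle F(c_j),u-c_j\rangle<0$. Thus the cutting functional is nonconstant on $S_0$, and every cut keeps $q+t(S_0-q)$.

After $J$ failed tests, Theorem 2.2 yields $t^d\le(1-1/e)^J$. Hence $J\le7d\ln(6\kappa)$, and the method uses at most $1+2(J+1)$ evaluations. □

For a unique solution, the two methods can be combined. We use exponential weights with a Gaussian comparison, an idea from online learning (Gilad-Bachrach et al. 2004; Kakade and Ng 2004).

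**Theorem 4.2** *If $d<\infty$ and $\delta>0$, then $\mathcal N_1\le10d\ln(1+784R^2/d)+3$.*

**Proof** Let $C^*=\{p\}$ and $\rho=D/(7R)$. Given $c\in H$, run one iteration of (4) from $P_C(c)$ with $\lambda=1/(2L)$. By (7), it either finds $p$ or returns $c'$ with $\|c'-p\|^2\le\|c-p\|^2-\rho^2$. In the latter case,

$$2\langle c-c',c-p\rangle\ge\|c-c'\|^2+\rho^2\ge2\rho\|c-c'\|.$$

So $g=(c-c')/\|c-c'\|$ satisfies $\langle g,c-p\rangle\ge\rho$.

Let $s=\rho/4$, and let $\pi_0$ be the Gaussian density with mean $x_0$ and covariance $(s^2+D^2/d)I$. Given $\pi_j$, put $Z_j=\int\pi_j$ and apply the procedure above to the mean $c_j$ of $\pi_j/Z_j$. If it produces a vector $g_j$, set

$$\ell_j(u)=\big(1+\langle g_j,u-c_j\rangle/\rho\big)_+,\qquad\pi_{j+1}=e^{-\ell_j}\pi_j.$$

Each $\pi_j$ is log-concave, and $\ell_j\ge1$ on a half-space containing $c_j$. By Theorem 2.2,

$$Z_{j+1}\le\big(1-e^{-1}(1-e^{-1})\big)Z_j\le e^{-1/4}Z_j.$$

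Let $\nu$ be the Gaussian density with mean $p$ and covariance $s^2I$. Since $\ell_j(u)\le\langle g_j,u-p\rangle_+/\rho$, we have $\int\ell_j\nu\le1/(4\sqrt{2\pi})<1/10$. Since $\|p-x_0\|\le D$, we also have

$$\int\nu\ln\frac{\nu}{\pi_0}\le\frac d2\ln\Big(1+\frac{D^2}{ds^2}\Big).$$

After $J$ unsuccessful steps, Jensen's inequality gives

$$-\frac J4\ge\ln Z_J\ge\int\nu\ln\frac{\pi_J}{\nu}\ge-\frac J{10}-\frac d2\ln\Big(1+\frac{784R^2}d\Big).$$

Thus $J\le\frac{10}3d\ln(1+784R^2/d)$, and at most $3(J+1)$ evaluations are used. □

## 5 Tightness of the estimates

We construct a family of problems on one polytope, each solved by a different vertex. One group of coordinates makes every vertex sharp. A second group stores the binary label of the vertex. Away from the solution, the mapping reveals this label only up to the first digit that the query has wrong.

Let $m,k\ge1$ be integers such that

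$$2m+1\le d,\qquad\kappa\ge1728\cdot32^k,\qquad R\ge432\cdot8^k\sqrt m.\tag{9}$$

Rescaling the variable and the mapping preserves $\kappa$ and $R$, so we take $L=2$ and $D=3$. Put

$$M=mk,\qquad\theta=2^{-k},\qquad r=\frac{6\alpha}{\theta^2}=\frac{36}{\kappa\theta^2}.$$

By (9),

$$r\le\frac{\theta^3}{48},\qquad\min\{\delta,3r\}\le\frac{108}{R\theta^2}\le\frac{\theta}{4\sqrt m}.\tag{10}$$

Choose orthonormal vectors $e_1,\dots,e_m$ and a subspace $V$ of dimension $m+1$ orthogonal to them. Put $\xi_j(x)=\sqrt m\langle x,e_j\rangle$.

By comparison of volumes, a maximal $\theta$-separated subset of the unit ball of $\mathbb R^m$ has at least $\theta^{-m}=2^M$ points. Lifting by $u\mapsto(u,\sqrt{1-\|u\|^2})$, we obtain unit vectors $v_\sigma\in V$, indexed by $\sigma\in\{0,1\}^M$, with mutual distances at least $\theta$.

Write each position as $i=(j-1)k+h$, with $1\le j\le m$ and $1\le h\le k$, and let $\sigma_{j,h}=\sigma_i$. Define

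$$p_\sigma=v_\sigma+\frac1{\sqrt m}\sum_{j=1}^m\Big(\frac\theta2+\sum_{h=1}^k\sigma_{j,h}2^{-h}\Big)e_j,\qquad C=\operatorname{conv}\{p_\sigma:\sigma\in\{0,1\}^M\}.$$

Then $0<\xi_j(p_\sigma)<1$ and $\|p_\sigma\|\le\sqrt2$, so $C$ has diameter less than $3$. Fix any $x_0\in C$.

Let $z_\sigma=p_\sigma+rv_\sigma$ and $B_\sigma=z_\sigma+2r\mathbb B$. These balls are disjoint, because their centers are at least $\theta>4r$ apart. Finally, put $a_0^\sigma(x)=\|x\|^2-7$ and, for $i=(j-1)k+h$,

$$t_i^\sigma=2^{-h}+\sum_{h'<h}\sigma_{j,h'}2^{-h'},\qquad a_i^\sigma(x)=3-\frac{48}\theta(2\sigma_i-1)\big(\xi_j(x)-t_i^\sigma\big).$$

The threshold $t_i^\sigma$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. The function $a_i^\sigma$ depends only on $\sigma_1,\dots,\sigma_i$.

**Lemma 5.1** *Under (9), the following statements hold.*

(a) *$r\langle v_\sigma,p_\sigma-y\rangle\ge\alpha\|y-p_\sigma\|$ for all $y\in C$.*

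(b) *$a_i^\sigma\le-3$ on $B_\sigma\cap C_\delta$ for $0\le i\le M$.*

(c) *For each $x\in H$ there is a string $s(x)$ with the following property: if $\sigma$ first differs from $s(x)$ at position $i$, then $a_i^\sigma(x)\ge3$.*

**Proof** (a) For $\sigma'\ne\sigma$, we have $\langle v_\sigma,p_\sigma-p_{\sigma'}\rangle=\frac12\|v_\sigma-v_{\sigma'}\|^2\ge\theta^2/2$. Write $y\in C$ as a convex combination of the points $p_{\sigma'}$, and let $\mu$ be the total weight of those with $\sigma'\ne\sigma$. Then

$$\langle v_\sigma,p_\sigma-y\rangle\ge\mu\theta^2/2,\qquad\|y-p_\sigma\|\le3\mu,\qquad|\xi_j(y-p_\sigma)|\le\mu.\tag{11}$$

Since $\alpha=r\theta^2/6$, this proves (a).

(b) Let $x\in B_\sigma\cap C_\delta$. Then $\|x-p_\sigma\|\le3r$, so $\|x\|\le2$ and $a_0^\sigma(x)\le-3$. The point $y=P_C(x)$ satisfies $\|y-p_\sigma\|\le3r$ and $\|x-y\|\le\min\{\delta,3r\}$. By (10) and (11),

$$|\xi_j(y-p_\sigma)|\le\frac{6r}{\theta^2}\le\frac\theta8,\qquad|\xi_j(x-y)|\le\frac\theta4.$$

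The binary expansion of $\xi_j(p_\sigma)$ gives $(2\sigma_i-1)(\xi_j(p_\sigma)-t_i^\sigma)\ge\theta/2$. Hence $(2\sigma_i-1)(\xi_j(x)-t_i^\sigma)\ge\theta/8$, which proves (b).

(c) Define $s=s(x)$ recursively, with $s_i=1$ if and only if $\xi_j(x)\ge t_i^s$. At the first position $i$ where $\sigma$ and $s$ differ, $t_i^\sigma=t_i^s$. Therefore $(2\sigma_i-1)(\xi_j(x)-t_i^\sigma)\le0$. □

We now define the mappings. Let

$$\omega(t)=\begin{cases}0,&t\le-1,\\(t+1)^2/4,&|t|\le1,\\t,&t\ge1.\end{cases}$$

The function $S(a,b)=b+\omega(a-b)$ is convex and nondecreasing in each variable. It lies between $\max\{a,b\}$ and $\max\{a,b\}+1/4$, and it equals $\max\{a,b\}$ when $|a-b|\ge1$.

Put $f_{M+1}^\sigma(x)=\frac12\|x-z_\sigma\|^2$. Choose $A\ge1$ so that all the functions $a_i^\sigma$ and $f_{M+1}^\sigma$ are at most $A(1+\|x\|^2)$, and let $\varepsilon=1/(17(A+1))$. Define

$$f_i^\sigma=S\big(a_i^\sigma,\varepsilon f_{i+1}^\sigma\big),\qquad i=M,M-1,\dots,0.$$

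Let $\varphi(t)=\min\{t,(2r-t)_+\}$ and $W(u)=\varphi(\|u\|)u/\|u\|$, with $W(0)=0$. For $\tau>0$, set

$$F_\sigma(x)=W(x-z_\sigma)+\tau\nabla f_0^\sigma(x).\tag{12}$$

**Lemma 5.2** *Under (9), there is $\tau>0$, independent of $\sigma$, such that every problem VI$(C,F_\sigma)$ satisfies (A1)–(A4) and has $p_\sigma$ as its only solution.*

**Proof** We omit the superscript $\sigma$. By downward induction, each $f_i$ is convex and satisfies $0\le f_i(x)\le(A+1)(1+\|x\|^2)$. Thus

$$0\le\varepsilon f_i(x)\le\frac{1+\|x\|^2}{17}.\tag{13}$$

Moreover,

$$\nabla f_i=\omega'(a_i-\varepsilon f_{i+1})\nabla a_i+\big(1-\omega'(a_i-\varepsilon f_{i+1})\big)\varepsilon\nabla f_{i+1}.\tag{14}$$

*Lipschitz continuity.* By (14) and induction, each $\nabla f_i$ is bounded and Lipschitz on bounded sets. For $\|x\|\ge4$, (13) gives $a_0(x)-\varepsilon f_1(x)\ge8$, so $f_0=a_0$ near $x$. Hence $\nabla f_0$ is Lipschitz on $H$. There are finitely many strings, so one choice of $\tau$ makes all the mappings $\tau\nabla f_0^\sigma$ nonexpansive.

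The mapping $W$ is also nonexpansive. Indeed, for unit vectors $u,v$ and $s,t\ge0$,

$$\begin{aligned}
\|\varphi(s)u-\varphi(t)v\|^2&=(\varphi(s)-\varphi(t))^2+\varphi(s)\varphi(t)\|u-v\|^2\\
&\le(s-t)^2+st\|u-v\|^2=\|su-tv\|^2.
\end{aligned}$$

So (A1) holds with $L=2$.

*Pseudo-monotonicity.* Let $x\in C_\delta$. If $x\notin B_\sigma$, then $F_\sigma(x)=\tau\nabla f_0(x)$. If $x\in B_\sigma$, then Lemma 5.1(b) and (13) show that every factor $\omega'$ in (14) vanishes. Hence

$$\nabla f_0(x)=\varepsilon^{M+1}(x-z_\sigma),\tag{15}$$

and $W(x-z_\sigma)$ is a nonnegative multiple of this vector. Thus, on $C_\delta$, the mapping $F_\sigma$ is a positive function times the monotone mapping $\nabla f_0$. This implies (A2).

*Sharpness.* Since $p_\sigma\in B_\sigma\cap C$, (15) gives $F_\sigma(p_\sigma)=-(1+\tau\varepsilon^{M+1})rv_\sigma$. By Lemma 5.1(a),

$$\langle F_\sigma(p_\sigma),y-p_\sigma\rangle\ge\alpha\|y-p_\sigma\|\quad\forall y\in C.$$

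So $p_\sigma$ is a solution, and by (2) it is the only one. The inequality extends to $T_C(p_\sigma)$ by homogeneity and continuity, which gives (A3). Finally, (A4) holds because $C$ has diameter less than $3$. □

We use the following string guessing game (Braun et al. 2017). A string $\sigma\in\{0,1\}^M$ is hidden. After guessing a string, the player is told either that it is correct or the first position where it is wrong. We include a short proof of the bound we need.

**Lemma 5.3** *A deterministic strategy with at most $T$ guesses makes a correct guess for at most $2^T(3/2)^M$ hidden strings.*

**Proof** Let $G(M,T)$ be the largest possible number of such strings, so that $G(M,0)=0$. If the first guess is first wrong at position $i$, then $\sigma_1,\dots,\sigma_i$ are known. Later guesses that contradict this prefix give no information, so what remains is the game with $M-i$ digits. By induction on $T$,

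$$G(M,T)\le1+\sum_{i=1}^MG(M-i,T-1)\le1+2^T\big((3/2)^M-1\big)\le2^T(3/2)^M.\qquad\square$$

**Theorem 5.1** *If the integers $m,k\ge1$ satisfy (9), then*

$$\mathcal N\ge\mathcal N_1\ge\frac{mk}5-1.$$

*In particular, if $\delta=0$, $\kappa\ge55296$ and $3\le d<\infty$, then $\mathcal N_1\ge d/10-2$.*

**Proof** We show that two guesses determine $F_\sigma(x)$ at any point $x\in H$. The first guess is $s(x)$. The second is the label of the ball $B_{\sigma'}$ containing $x$, or a fixed string if there is no such ball.

If either guess is correct, then $F_\sigma$ is known. Otherwise $x\notin B_\sigma$, so $F_\sigma=\tau\nabla f_0^\sigma$ near $x$. The answer to the first guess gives a position $i$ and the digits $\sigma_1,\dots,\sigma_i$.

If $\|x\|\ge4$, then $f_0^\sigma=\|\cdot\|^2-7$ near $x$. If $\|x\|<4$, then Lemma 5.1(c) and (13) give $a_i^\sigma(x)-\varepsilon f_{i+1}^\sigma(x)\ge2$, so $f_i^\sigma=a_i^\sigma$ near $x$. In that neighborhood $f_0^\sigma$ is determined by $a_0^\sigma,\dots,a_i^\sigma$, which depend only on the known digits. In both cases $F_\sigma(x)$ is determined.

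Now take a method with at most $N$ evaluations, and fix its random choices. Treat its output as one more guess, namely $\sigma'$ if the output is $p_{\sigma'}$. We obtain a strategy with at most $2N+1$ guesses. By Lemma 5.2, this strategy makes a correct guess whenever the method solves VI$(C,F_\sigma)$.

By Lemma 5.3, the success probability, averaged over the random choices and a uniform $\sigma$, is at most $2^{2N+1}(3/4)^M$. If it is at least $1/2$, then

$$2N+2\ge M\log_2(4/3)\ge2M/5.$$

This proves the first claim. For the second, take $k=1$ and $m=\lfloor(d-1)/2\rfloor$. □

To compare the bounds, put

$$\Phi=d\ln\Big(1+\min\Big\{\kappa^2,\frac{R^2}d\Big\}\Big)\quad\text{if }d<\infty,\qquad\Phi=R^2\quad\text{if }d=\infty.$$

We write $\asymp$ for equality up to positive absolute constant factors.

**Theorem 5.2** *There is an absolute constant $\kappa_0$ such that the following hold whenever $\kappa\ge\kappa_0$ and $3\le d\le\infty$.*

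(a) *If $\delta>0$ and $d\ge R^2$, then $\mathcal N\asymp\kappa^2+D^2/\delta^2$.*

(b) *If $d<\infty$ and $d\le R$, then $\mathcal N\asymp d\ln\kappa$. This includes every finite $d\ge3$ when $\delta=0$.*

(c) *If $\delta=0$ and $d=\infty$, then $\mathcal N=\mathcal N_1=\infty$.*

(d) *If $\delta>0$ or $d<\infty$, then $\mathcal N_1\asymp\Phi$.*

**Proof** Take $\kappa_0\ge Q:=55296$. In case (c), condition (9) holds with $k=1$ and every $m$, so Theorem 5.1 gives the claim.

In all other cases, let

$$m=\big\lfloor\min\{(d-1)/2,\ (R/Q)^2\}\big\rfloor\ge1,$$

and let $k$ be the largest integer with $1728\cdot32^k\le\min\{\kappa,R/\sqrt m\}$. Then $k\ge1$, condition (9) holds, and

$$m\asymp\min\{d,R^2\},\qquad k\asymp\ln\big(1+\min\{\kappa^2,R^2/m\}\big).$$

It follows that $mk\ge c\Phi$ for an absolute constant $c>0$. For $d\le R^2$ this uses $m\le d$, and for $d\ge R^2$ it uses $\Phi\le R^2$. Also $\Phi\ge\ln(1+\kappa^2)$. Hence, for large $\kappa_0$, Theorem 5.1 gives $\mathcal N\ge\mathcal N_1\ge c\Phi/10$.

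In case (a), $\Phi\ge R^2\ln2$, and Theorem 3.1 gives the matching upper bound. In case (b), $R^2/d\ge\kappa$, so $\Phi\ge d\ln\kappa$, and Theorem 4.1 applies. For (d) with $d<\infty$, we have

$$\Phi=\min\{d\ln(1+\kappa^2),\ d\ln(1+R^2/d)\},$$

so Theorems 4.1 and 4.2 apply. For (d) with $d=\infty$, use Theorem 3.1. □

**Remark 5.1** All our upper bounds are attained by deterministic methods. The mappings (12) are gradients, since $W$ is the gradient of a radial function. Hence the lower bounds already hold for gradient mappings.

**Remark 5.2** One range is not settled up to constants. If the solution need not be unique and $R<d<R^2$, our bounds place $\mathcal N$ between constant multiples of $\Phi$ and $d\ln\kappa$. These differ by a factor of order at most $\ln\kappa$.

## 6 Numerical illustration

The following example, computed exactly, shows that the last step of (4) cannot be omitted.

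**Example 6.1** Let $H=\mathbb R$, $C=[0,2]$ and $F(x)=\max\{\eta,1-|x|\}$, where $0<\eta\le1/2$. The mapping is positive, hence pseudo-monotone on $\mathbb R$. We have $C^*=\{0\}$ and $L=\alpha=1$. For $x_0=2$ we get $\kappa=2$, whatever the value of $\eta$.

On $[1,2]$ the mapping equals $\eta$. Consider the unmodified extragradient, forward-backward-forward and Popov methods, the last with $y_0=2$. Each gives $x_n=2-n\lambda\eta$ and $y_n\ge1$ as long as $(n+1)\lambda\eta\le1$. Their termination times are therefore unbounded as $\eta\to0$, although $L,\alpha,D$ and $\lambda$ are fixed.

Algorithm (4) with $\lambda=1/2$ and $\delta=\infty$ produces the following values.

| $n$ | $x_n$ | $y_n$ | $z_n$ | $s_n$ |
|---|---|---|---|---|
| 0 | $2$ | $2-\eta/2$ | $2-\eta/2$ | $(1-\eta)/2$ |
| 1 | $3/2$ | $(3-\eta)/2$ | $(3-\eta)/2$ | $(1-\eta)/2$ |
| 2 | $1$ | $1-\eta/2$ | $1-\eta/2$ | $(1-\eta)/2$ |
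| 3 | $1/2$ | $1/4$ | $1/8$ | $1/16$ |
| 4 | $1/16$ | $0$ | $0$ | stop |

It reaches the solution in five iterations for every $\eta\in(0,1/2]$.
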